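# Superactivation of the one-shot private capacity of classical channels

Claude

*Autonomous unpublished manuscript*

**Abstract.** We show that the one-shot private capacity of a classical wiretap channel can be superactivated. Measure a code by its total error, the sum of decoding error and leakage. For large $k$ we construct a channel that carries $k$ private bits in two uses with total error exponentially small in $k$, although one use cannot carry even one bit at any fixed total error below $1/12$. For each $\ell\ge2$ there is also a channel for which $\ell$ uses carry $k$ bits with exponentially small total error, while $\ell-1$ uses carry only a bounded number at any fixed total error below $1/\ell$. We then determine how far the effect can go. For $0<\alpha<1$, the capacity of $\ell$ uses of a classical channel at total error $1-\alpha$ is bounded in terms of the single-use capacity at any total error above $1-\alpha/\ell$, and at no total error below it. It follows from the examples that the secrecy capacity of general classical channels with memory can be superactivated, with no jammer present.

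**Index Terms:** wiretap channel, one-shot capacity, superactivation, privacy amplification, information reconciliation, smooth entropies

---

Additivity is often taken to mark the border between classical and quantum information theory. Two quantum channels that are individually useless can be useful together [1], whereas the secrecy capacities of memoryless classical wiretap channels simply add [2]. The classical statement, however, is an asymptotic one. For a single use of an arbitrary channel, Renes and Renner [3] characterized the private capacity by the expression

$$
F^\varepsilon(\Theta)=\max_{P_T,\;T\to X}\big[H_{\min}^{\varepsilon}(T|Z)-H_{\max}^{\varepsilon}(T|Y)\big],\tag{1}
$$

up to changes in $\varepsilon$ and additive terms that do not depend on the channel. They recover the classical single-letter formula by first passing to Shannon entropies and only then proving additivity [3, Lemma 6].

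In this paper we ask whether additivity already holds for the one-shot capacity, and hence for (1), to the same accuracy. It does not. A classical channel can have one-shot private capacity exactly zero at a constant error, while two uses carry arbitrarily many bits at an arbitrarily small error.

We also find what remains of additivity. Call one minus the total error the *advantage* of a code. If a channel delivers its input to Bob with probability $a$ and shows Eve nothing, then $\ell$ uses carry long messages with advantage about $1-(1-a)^\ell$. We prove that for long messages the advantage of a classical channel grows at most linearly with the number of uses. We also prove that linear growth occurs, from $1/\ell$ for one use up to essentially $1$ for $\ell$ uses.

Nonadditivity of privacy has been found before in other settings. The private capacity of quantum channels is not additive [4], [5], and it was recently shown to admit superactivation [6], [7]. The private information is nonadditive as soon as one of the two outputs is quantum, but additive when both are classical [8]. For quantum capacity, arbitrarily many uses may be needed to obtain positive coherent information [9], and superactivation at finite blocklength is studied in [10].

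The closest classical result is the superactivation of arbitrarily varying wiretap channels [11], [12]. There a jammer disables one channel, and the other channel supplies the shared randomness that defeats the jammer. Activation of classical correlations for key agreement is investigated in [13]. Our channels are fixed stochastic matrices known to all parties, and each is activated by copies of itself. We know of no earlier example of this kind.

The construction puts the two primitives of [3] inside the channel. Random linear checks on a string behave in an all-or-nothing way. If the string has less entropy than the checks can hold, they reveal it, which is information reconciliation. If it has more, they are noise, which is privacy amplification. Our input is an $\ell$-dimensional array of strings, and each use gives Bob checks on one random slice of the array. With $\ell$ uses, his slices meet in a cell that he can read.

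Eve receives slightly more checks than Bob, except on certain marked cells, where she receives slightly fewer. Each cell is marked in one of the $\ell$ uses, and this keeps the message from her. With only one use, Alice would like to put a low-entropy string in a marked cell of every slice. But Eve also holds a few checks on pairs of cells, and these cancel her deficit unless the cells lie on a common line. Alice is therefore confined to one line, on which only a fraction $1/\ell$ of the cells are marked.

Several ingredients are borrowed. The hashing estimates are versions of the leftover hash lemma [14], in its distributed form [15], and of Slepian–Wolf binning [16]. Splitting an input into a guessable part and a remainder of high entropy on every subset follows an idea from communication complexity [17]. Marking cells by their coordinate sum is the familiar strategy from hat-guessing games [18]. Our general bound combines the hybrid argument of Csiszár and Körner [2] with the distribution shaper of [3].

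Section I states the results. Section II constructs the channels and their codes, and Section III shows that fewer uses do not suffice. Section IV proves the general bound. Section V turns to channels with memory, and Section VI concludes.

## I. Definitions and Results

A channel $\Theta$ is a conditional distribution $P_{YZ|X}$ on finite alphabets. Alice chooses $X$, Bob receives $Y$, and Eve receives $Z$. We write $\Theta^{\otimes j}$ for $j$ independent uses and $\delta(P,Q)=\frac12\|P-Q\|_1$. Logarithms are binary.

A *code* with $N$ messages consists of a randomized encoder, a decoder, and a reference distribution $Q$ for Eve's output. There is no shared randomness, feedback or public discussion. For a message $m$, let $p_{\rm error}(m)$ be the probability of incorrect decoding and let $p_{\rm secret}(m)=\delta(P_{Z|m},Q)$. The *total error* of the code is

$$
\max_m\,\big[p_{\rm error}(m)+p_{\rm secret}(m)\big].
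$$

For $0\le\varepsilon<1$, the capacity $C^\varepsilon(\Theta)$ is $\log N$ for the largest $N$ attainable with total error at most $\varepsilon$. The capacity $C^\varepsilon_{\rm prv}$ of [3] bounds the two terms separately, so

$$
C^\varepsilon\le C^\varepsilon_{\rm prv}\le C^{2\varepsilon}\qquad(\varepsilon<\tfrac12).\tag{2}
$$

**Theorem 1 (Superactivation).** *There are channels $\Theta_k$ with alphabets of size $2^{O(k)}$, and numbers $\eta_k=O(2^{-k/3})$, such that for all sufficiently large $k$,*

$$
C^{\eta_k}(\Theta_k^{\otimes2})\ge k,\qquad\text{but}\qquad C^{\varepsilon}(\Theta_k)=0\quad\text{for all }\varepsilon<\tfrac1{12}-\eta_k .
$$

**Theorem 2 (Linear Growth of the Advantage).** *Fix an integer $\ell\ge2$ and a rational $\alpha\in(0,1]$. There are channels $\Theta_k$ with alphabets of size $2^{O(k)}$, and numbers $\eta_k=O(2^{-k/3})$, such that for all sufficiently large $k$,*

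$$
C^{1-\alpha+\eta_k}(\Theta_k^{\otimes\ell})\ge k,\tag{3}
$$

*while for $1\le j\le\ell$,*

$$
C^{\varepsilon}(\Theta_k^{\otimes j})\le\log\frac1{1-j\alpha/\ell-\varepsilon-\eta_k}\tag{4}
$$

*whenever the denominator is positive. The implied constants depend only on $\ell$ and $\alpha$.*

For $\alpha=1$ the code in (3) is nearly perfect, and (4) bounds the capacity of $\ell-1$ uses independently of $k$ at every fixed $\varepsilon<1/\ell$. If moreover $\ell=2j+1$, then $j$ uses have capacity exactly zero for $\varepsilon<\frac1{2\ell}-\eta_k$.

**Theorem 3 (One-Shot Additivity Bound).** *For every classical channel $\Theta$, every $\ell\ge2$, every $\alpha\in(0,1]$ and every $0<\eta<\alpha/\ell$,*

$$
C^{1-\alpha}(\Theta^{\otimes\ell})\le\ell\Big[C^{1-\alpha/\ell+\eta}(\Theta)+7\log\tfrac8\eta\Big].\tag{5}
$$

**Remark 1.** For $0<\alpha<1$, the threshold $1-\alpha/\ell$ in (5) is sharp. Given $\varepsilon<1-\alpha/\ell$, choose a rational $\alpha'\in(\alpha,1]$ with $\varepsilon<1-\alpha'/\ell$ and apply Theorem 2 to $\alpha'$. Then $C^\varepsilon(\Theta_k)$ stays bounded while $C^{1-\alpha}(\Theta_k^{\otimes\ell})\to\infty$.

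**Remark 2.** Theorem 1 of [3] states that

$$
C_{\rm prv}^{8\varepsilon}\ge F^{\varepsilon/8}-4\log\tfrac1\varepsilon-16,\qquad C_{\rm prv}^{\varepsilon}\le F^{\sqrt{2\varepsilon}}.
$$

Together with (2), this shows that for every sufficiently small fixed $\varepsilon>0$ and all large $k$, the channels of our Theorem 1 have $F^\varepsilon(\Theta_k)=O(1)$ and $F^\varepsilon(\Theta_k^{\otimes2})\ge k$.

## II. Achievability

One construction serves for both Theorems 1 and 2. We first define the channel and then give a code for $\ell$ uses.

### A. A Channel Made of Random Checks

Fix $\ell\ge2$, an integer $L$, and a nonempty set $S\subset\mathbb Z_L$ that has $\ell$ pairwise disjoint copies

$$
S_i=\sigma_iS+b_i,\qquad \sigma_i\in\{\pm1\},\quad b_i\in\mathbb Z_L,\quad i=1,\dots,\ell .
$$

Put

$$
\rho=|S|/L,\quad q=2^k,\quad \nu=L^\ell,\quad \beta=2\ell+1,\quad r=3\beta\ell\nu,\quad d=\ell(r-1).
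$$

These choices give

$$
\ell(r+1)-\beta=d-1.\tag{6}
$$

The $\nu$ elements of $\mathbb Z_L^\ell$ are called *cells*. The *slices* are the sets $R_s=\{u:u_1=s\}$ for $s\in\mathbb Z_L$. The *marked* cells form the set $D=\{u:u_1+\dots+u_\ell\in S\}$. Two cells are *aligned* if they agree in all coordinates other than the first.

An input $x$ assigns a vector $x_u\in\mathbb F_q^d$ to each cell $u$. We write $x_A$ for its restriction to a set $A$ of cells. A *check on $A$* is a pair $(f,f(x_A))$, where $f$ is a uniformly random $\mathbb F_q$-linear functional. All checks use independent functionals.

The channel $\Theta_k$ draws a uniform *state* $s\in\mathbb Z_L$ and gives it to both receivers. Bob also receives $r-1$ checks on each single cell of $R_s$. Eve receives the following checks.

| Type | Cells checked | Number of checks |
|---|---|---|
| E1 | each $u\in R_s\setminus D$ | $r+1$ |
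| E2 | each $u\in R_s\cap D$ | $r+1-\beta$ |
| E3 | each $u\in D\setminus R_s$ | $r+1-2\beta$ |
| E4 | $\{u,v\}$, for each ordered pair with $u\in R_s\cap D$ and $v\in R_s\setminus\{u\}$ | $\beta$ |
| E5 | $\{u,v\}$, for each $u\in R_s\cap D$ and each $v\in D\setminus R_s$ not aligned with $u$ | $3\beta$ |

The state and the functionals are independent of the input. All three alphabets have size $2^{O(k)}$.

### B. Private Coding for $\ell$ Uses

**Lemma 1 (A Code for $\ell$ Uses).** *The channel $\Theta_k^{\otimes\ell}$ has a code with $q$ messages and total error at most $1-\ell\rho+\frac{\nu+1}{q-1}$.*

*Proof.* To send $m\in\mathbb F_q$, Alice sets $x_u=(m,y_u)$ for every cell $u$, where the $y_u\in\mathbb F_q^{d-1}$ are independent and uniform. She feeds this same array to all $\ell$ uses, relabeling the cells each time. For use $i$ she exchanges coordinates $1$ and $i$, subtracts $b_i$ from the second coordinate, and multiplies all coordinates by $\sigma_i$.

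In the original labels, use $i$ then has the slice $R^i=\{u:u_i=s_i\}$, with $s_1,\dots,s_\ell$ independent and uniform. Its marked set is $D^i=\{u:\sum_ju_j\in S_i\}$, and alignment means agreement outside coordinate $i$. The sets $D^i$ are disjoint.

Consider the cell $\mathbf s=(s_1,\dots,s_\ell)$. Bob holds $\ell(r-1)=d$ checks on it. By Lemma 6 in the appendix, they determine $x_{\mathbf s}$, and hence $m$, except with probability at most $1/(q-1)$.

With probability $\ell\rho$ we have $\mathbf s\in D^{i_*}$ for some $i_*$. Suppose that this occurs. Call a cell *full* if Eve receives single-cell checks on it in every use, that is, if it lies in $R^i\cup D^i$ for all $i$. Since the $D^i$ are disjoint, a full cell other than $\mathbf s$ lies in some $D^i$ and differs from $\mathbf s$ exactly in coordinate $i$.

Order the cells with $\mathbf s$ first, the other full cells next, and the rest last. Charge each of Eve's checks to the last cell that it involves. We claim that no cell is charged more than $d-1$ checks.

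- The cell $\mathbf s$ is charged only its single-cell checks. There are $\ell(r+1)-\beta=d-1$ of them.

- Any other full cell $v$ has $\ell(r+1)-2\beta=d-1-\beta$ single-cell checks. A pair check charged to $v$ involves two full cells. If it comes from use $i$, its cell $u$ in the table lies in $R^i\cap D^i$. As $u$ is full, this forces $u=\mathbf s$ and $i=i_*$. If $v\in R^{i_*}$, there are $\beta$ such checks, of type E4. Otherwise $v$ is aligned with $\mathbf s$ in use $i_*$, and there are none.

- A cell that is not full has at most $(\ell-1)(r+1)$ single-cell checks. It takes part in at most $3\beta\ell(\nu-1)\le r+1-\beta$ pair checks. By (6), the sum is at most $d-1$.

For each cell $u$, consider the coefficients of $y_u$ in the checks charged to $u$. These are at most $d-1$ independent uniform vectors in $\mathbb F_q^{d-1}$. By Lemma 6, they are linearly independent for every $u$, except with probability at most $\nu/(q-1)$.

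In that case, reveal the $y_u$ in the chosen order. The values of the checks charged to $u$ are uniform given $m$ and all earlier $y_v$. Hence all of Eve's check values are jointly uniform, whatever the message.

We have found an event of probability at least $\ell\rho-\nu/(q-1)$, depending only on the states and functionals, on which Eve's output distribution does not depend on $m$. Taking $Q$ to be her average output distribution gives $p_{\rm secret}(m)\le1-\ell\rho+\nu/(q-1)$. ∎

## III. Converse

The argument has three steps. For an arbitrary input distribution we define a part of the input called its core. We then show that Bob learns essentially nothing beyond the core. Finally we show that Eve learns the core in all but a fraction $\rho$ of the states.

Until Section III-D we consider one use of $\Theta_k$ and a fixed input distribution $P$. All inputs are taken from the support of $P$.

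### A. The Core of an Input

Let $A$ and $K$ be disjoint sets of cells. Say that $K$ is *guessable from $A$ at $x$* if

$$
P(x_K|x_A)\ge q^{-r|K|}.
$$

A single cell is *guessable* if it is guessable from the empty set. For a fixed state $s$, a set $J\subseteq R_s$ is *closed at $x$* if no nonempty $K\subseteq R_s\setminus J$ is guessable at $x$ from any subset of $J$. The slice $R_s$ is itself closed.

**Lemma 2 (Intersections of Closed Sets).** *If $J$ is closed at $x$, $J'$ is closed at $x'$, and $x_J=x'_J$, then $J\cap J'$ is closed at $x$.*

*Proof.* Let $A\subseteq J\cap J'$, and let $K\subseteq R_s\setminus(J\cap J')$ be nonempty. Put $K_1=K\cap J$ and $K_2=K\setminus J$. Then

$$
P(x_K|x_A)=P(x'_{K_1}|x'_A)\,P(x_{K_2}|x_{A\cup K_1}).
$$

The first factor is at most $q^{-r|K_1|}$, because $K_1$ is disjoint from $J'$ and $J'$ is closed at $x'$. The second is at most $q^{-r|K_2|}$, because $J$ is closed at $x$. Each bound is strict when its set is nonempty, so $K$ is not guessable from $A$. ∎

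Taking $x'=x$ shows that there is a smallest closed set $J_s(x)$. The *core* of $x$ is $G_s(x)=(J_s(x),x_{J_s(x)})$, and we write $\bot$ for the empty core. Lemma 2 also gives

$$
x'\text{ agrees with }x\text{ on }J_s(x)\quad\Longrightarrow\quad J_s(x)\subseteq J_s(x').\tag{7}
$$

Suppose that $J_s(x)$ consists of a single marked cell $u$. A *partner* of $u$ is a cell $v\in D\setminus R_s$ that is guessable at $x$ and not aligned with $u$. We call $s$ *exceptional for $x$* if $J_s(x)$ is a single marked cell with no partner.

**Lemma 3 (Exceptional States).** *For every $x$, the states exceptional for $x$ are contained in a translate of $S$.*

*Proof.* First, $J_s(x)=\{u\}$ implies that $u$ is guessable. Indeed, the empty set is not closed, so some nonempty $K\subseteq R_s$ has $P(x_K)\ge q^{-r|K|}$. Since $\{u\}$ is closed, we have $u\in K$ and $P(x_{K\setminus\{u\}}|x_u)\le q^{-r(|K|-1)}$. Dividing gives $P(x_u)\ge q^{-r}$.

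Now let $s\ne s'$ be exceptional, with cells $u$ and $u'$. The cell $u'$ is guessable and lies in $D\setminus R_s$, so it must be aligned with $u$. Thus the cells of all exceptional states share one value of $c=u_2+\dots+u_\ell$. Since these cells are marked, the states lie in $S-c$. ∎

### B. Privacy Amplification Limits Bob to the Core

**Lemma 4 (Simulating Bob).** *Let $T$ take at most $N$ values, with $T\to X\to Y$ a Markov chain. From $s$ and $G_s(X)$ one can generate $\hat Y$ such that*

$$
\delta(P_{TY},P_{T\hat Y})\le2^\nu\sqrt{N/q}.
$$

*Proof.* Draw the functionals as the channel does. Evaluate them on the cells of the core, and use independent uniform values for all remaining checks.

Fix $s$, a value $t$ of $T$, and a core $g=(J,x_J)$. Put $\bar J=R_s\setminus J$ and

$$
\mu(\xi)=\Pr[T=t,\ G_s(X)=g,\ X_{\bar J}=\xi],\qquad p_{t,g}=\sum_\xi\mu(\xi).
$$

Suppose that $\mu(\xi)>0$ and that $K\subseteq\bar J$ is nonempty. Because $J$ is closed, the total $\mu$-weight of the $\xi'$ that agree with $\xi$ on $K$ is at most

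$$
P(x_J,\xi_K)\le P(x_J)\,q^{-r|K|}.
$$

Bob's checks on $\bar J$ form a random map $H$ into a set of size $\Lambda=q^{(r-1)|\bar J|}$. Two arguments that agree exactly on $K$ collide with probability $q^{(r-1)|K|}/\Lambda$. Grouping pairs by $K$ gives

$$
\Lambda\sum_{\xi,\xi'}\mu(\xi)\mu(\xi')\Pr[H(\xi)=H(\xi')]\le p_{t,g}^2+p_{t,g}P(x_J)\sum_{K\ne\emptyset}q^{-|K|}.
$$

The last sum is at most $2^\nu/q$. By Lemma 7 in the appendix, the pair $(t,g)$ therefore contributes at most $\sqrt{2^\nu p_{t,g}P(x_J)/q}$ to the distance.

Now sum over $(t,g)$ and apply the Cauchy–Schwarz inequality, using $\sum_{t,g}p_{t,g}=1$ and $\sum_{t,g}P(x_J)\le N2^\nu$. This gives the claimed bound for each $s$, and hence on average. ∎

### C. Information Reconciliation Gives Eve the Core

Define $G'_s(x)=\bot$ if $s$ is exceptional for $x$, and $G'_s(x)=G_s(x)$ otherwise.

**Lemma 5 (Reconciliation by Eve).** *From $Z$ one can recover $G'_s(X)$ with error probability at most $2^{5\nu+1}/q$.*

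*Proof.* Fix $s$, and assign to each $x$ a set $W(x)$ of cells as follows.

- If $s$ is exceptional for $x$, let $W(x)=\emptyset$.
- If $J_s(x)$ is a single marked cell $u$ that has a partner, choose one partner $v$ and let $W(x)=\{u,v\}$.
- Otherwise let $W(x)=J_s(x)$.

*Step 1: if $x$ and $x'$ agree on $W(x)\cup W(x')$, then $G'_s(x)=G'_s(x')$.*

If $s$ is exceptional for neither input, apply (7) in both directions. If it is exceptional for both, both sides equal $\bot$. Suppose then that it is exceptional for $x'$ only, with $J_s(x')=\{u\}$. By (7), $J_s(x)\subseteq\{u\}$. If equality held, the partner in $W(x)$ would also be a partner at $x'$, which is impossible. So $J_s(x)=\emptyset$, and both sides equal $\bot$.

*Step 2: a missing part of $W(x)$ yields a short list with many checks.*

For disjoint sets $I,K$ and a value $x_I$, let $\mathcal L(I,K,x_I)$ be the set of values $x_K$ with the following property. There is a partition $K=K_1\cup K_2$, with $K_2$ possibly empty, such that $K_1$ is guessable from a subset of $I$ and $K_2$ is guessable from a subset of $I\cup K_1$.

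There are at most $2^{3\nu}$ choices of the partition and the two subsets. Each choice allows at most $q^{r|K_1|}q^{r|K_2|}$ values. Hence

$$
|\mathcal L(I,K,x_I)|\le2^{3\nu}q^{r|K|}.\tag{8}
$$

Call $(I,K)$ *well checked* if $K\neq\emptyset$ and Eve has at least $(r+1)|K|$ checks on sets that lie in $I\cup K$ and meet $K$. We claim that whenever $W(x)\not\subseteq I$, there is a well-checked pair $(I,K)$ with $x_K\in\mathcal L(I,K,x_I)$.

Suppose first that $W(x)$ consists of a marked cell $u$ and its partner $v$. Take $K=W(x)\setminus I$. Both cells are guessable, $u$ by the proof of Lemma 3, so $x_K$ is in the list. The checks of types E2 and E3 on $K$ fall short of $(r+1)|K|$ by at most $3\beta$. The checks of type E5 on $\{u,v\}$ supply the difference.

In the remaining case $W(x)=J_s(x)$ is nonempty and is not a single marked cell. The set $I\cap R_s$ does not contain $J_s(x)$, so it is not closed. Hence some nonempty $K_1\subseteq R_s\setminus I$ is guessable from a subset of $I$.

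If $(I\cap R_s)\cup K_1$ is not a single marked cell, take $K=K_1$. Otherwise $I\cap R_s=\emptyset$ and $K_1=\{u\}$ with $u$ marked. Then $\{u\}$ does not contain $J_s(x)$, so it is not closed either. Some nonempty $K_2\subseteq R_s\setminus\{u\}$ is therefore guessable from a subset of $\{u\}$, and we take $K=K_1\cup K_2$.

Either way, $x_K$ is in the list. Each unmarked cell of $K$ has $r+1$ checks of type E1. For each marked $u\in K$ there is another cell $v\in(I\cap R_s)\cup K$. The checks of type E2 on $u$ and of type E4 for the ordered pair $(u,v)$ then number $r+1$. No check is counted twice, so the claim follows.

*Step 3: decoding.*

Eve draws $X'$ from the posterior distribution of the input given $Z$, and outputs $G'_s(X')$. The pair $(X,X')$ is exchangeable, and $X'$ gives the same value as $X$ on each of her checks. Let $I$ be the set of cells on which $X$ and $X'$ agree.

Suppose that $W(X')\not\subseteq I$. By Step 2 there are a well-checked pair $(I,K)$ and a value $\xi\in\mathcal L(I,K,X_I)$, namely $\xi=X'_K$, with two properties. The value $\xi$ differs from $X$ in every cell of $K$, and $(X_I,\xi)$ passes all of Eve's checks within $I\cup K$.

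For fixed $X,I,K,\xi$, each of these checks that meets $K$ is passed independently with probability $1/q$. By (8) and the union bound,

$$
\Pr[W(X')\not\subseteq I]\le\sum_{(I,K)\text{ well checked}}2^{3\nu}q^{r|K|}q^{-(r+1)|K|}\le\frac{2^{5\nu}}q .
$$

By exchangeability the same bound holds for $W(X)$. Step 1 completes the proof. ∎

### D. Combining the Pieces

Write $p_{\rm guess}(T|V)$ for the optimal probability of guessing $T$ from $V$. Suppose that $T\to X\to(Y,Z)$, that $T$ takes at most $N$ values, and put $\gamma_N=2^{5\nu+2}\sqrt{N/q}$. Lemmas 4 and 5 give

$$
p_{\rm guess}(T|Y)-p_{\rm guess}(T|Z)\le p_{\rm guess}(T|s,G_s(X))-p_{\rm guess}(T|s,G'_s(X))+\gamma_N.\tag{9}
$$

The state is independent of $X$, so by Lemma 3 we have $G_s(X)\ne G_s'(X)$ with probability at most $\rho$. Thus, for every joint distribution of $T$ and $X$,

$$
p_{\rm guess}(T|Y)\le p_{\rm guess}(T|Z)+\rho+\gamma_N.\tag{10}
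$$

In both of the following proofs we take $\eta_k=\ell\,2^{5\nu+3}q^{-1/3}$, which exceeds $(\nu+1)/(q-1)$.

*Proof of Theorem 2.* Write $\alpha=a/b$ with positive integers $a\le b$. Take $L=\ell b$, $S=\{0,\dots,a-1\}$ and $S_i=S+(i-1)a$. Then $\rho=\alpha/\ell$, and Lemma 1 gives (3).

Now consider a code for $j$ uses with $N$ messages and total error at most $\varepsilon$. Let $M$ be uniform on $N'=\min\{N,\lceil q^{1/3}\rceil\}$ of the messages, and let bars denote averages over $M$. Define the hybrid views

$$
V_i=(Y_1,\dots,Y_i,Z_{i+1},\dots,Z_j),\qquad 0\le i\le j.
$$

Condition on the outputs that $V_{i-1}$ and $V_i$ have in common. This changes the joint distribution of $M$ and the $i$th input, but the randomness of the $i$th use remains independent of both. Applying (10) and averaging gives

$$
p_{\rm guess}(M|V_i)\le p_{\rm guess}(M|V_{i-1})+\rho+\gamma_{N'}.
$$

At the two ends, $p_{\rm guess}(M|V_j)\ge1-\bar p_{\rm error}$ and $p_{\rm guess}(M|V_0)\le1/N'+\bar p_{\rm secret}$. Summing over $i$,

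$$
1-\varepsilon\le\frac1{N'}+j\rho+j\gamma_{N'}\le\frac1N+\frac{j\alpha}\ell+\eta_k ,
$$

where we used $1/N'\le1/N+q^{-1/3}$ and $N'\le2q^{1/3}$. This is (4). ∎

*Proof of Theorem 1.* Take $\ell=2$, $L=6$ and $S=\{0,1,3\}$. The complement of $S$ is its reflection $5-S=\{2,4,5\}$. Lemma 1 therefore applies with $\rho=\frac12$ and gives the code for two uses. On the other hand $S-S=\mathbb Z_6$, so any two translates of $S$ intersect.

Suppose that one use has a code with at least two messages and total error at most $\varepsilon$. Let $M$ be uniform on two of them, labeled $0$ and $1$. Let $\varphi$ be an optimal deterministic rule for guessing $M$ from $(s,G_s(X))$, and apply the same rule to $(s,G'_s(X))$.

A correct guess can be lost only if $s$ is exceptional for $X$ and lies in $\Sigma_M$, where $\Sigma_m=\{s:\varphi(s,\bot)\ne m\}$. By Lemma 3, this has probability at most

$$
\frac1{12}\sum_{m=0,1}\max_{c\in\mathbb Z_6}|\Sigma_m\cap(S+c)|.
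$$

The sets $\Sigma_0$ and $\Sigma_1$ are disjoint, so they cannot both contain a translate of $S$. The expression is therefore at most $5/12$. Now (9) gives

$$
1-\bar p_{\rm error}\le\tfrac12+\bar p_{\rm secret}+\tfrac5{12}+\gamma_2 ,
$$

and so $\varepsilon\ge\frac1{12}-\eta_k$. ∎

## IV. Optimality

We now prove Theorem 3. We first locate one step of the hybrid sequence that accounts for its share of the advantage. We then turn that step into a code by privacy amplification, information reconciliation and shaping.

*Proof of Theorem 3.* Take a code for $\Theta^{\otimes\ell}$ with $N$ messages and total error at most $1-\alpha$, and let $M$ be uniform. Put $\theta=\eta/8$ and $\lambda=(\theta^2N)^{1/\ell}$. Since $\theta^6\lambda\ge\theta^7N^{1/\ell}$, it suffices to find a code for $\Theta$ with at least $\theta^6\lambda$ messages and total error at most $1-\alpha/\ell+8\theta$. We may assume that $\theta^6\lambda>1$.

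*Step 1: selecting one use.* For $0\le i\le\ell$, let

$$
V_i=(Y_1,\dots,Y_i,Z_{i+1},\dots,Z_\ell),\qquad\tau_i=\theta\lambda^{i-\ell},\qquad p_i=\Pr[P(M|V_i)\ge\tau_i].
$$

The probability that Bob decodes correctly while $P(M|V_\ell)<\theta$ is at most $\theta$. Hence $p_\ell\ge1-\bar p_{\rm error}-\theta$. For each value of $V_0$, at most $1/\tau_0=\theta N$ messages reach the threshold. Comparing with $P_M\times Q$ gives $p_0\le\bar p_{\rm secret}+\theta$. So for some $i$,

$$
p_i-p_{i-1}\ge(\alpha-2\theta)/\ell\ge\alpha/\ell-\theta .
$$

Condition on a value of the outputs common to $V_{i-1}$ and $V_i$ for which the difference is at least this large. Rename the message $T$ and put $\tau=\tau_i$. We obtain a distribution $P$ of a Markov chain $T\to X\to(Y,Z)$ through one use of $\Theta$, in which the events

$$
\mathcal B=\{P(T|Y)\ge\tau\},\qquad\mathcal E=\{P(T|Z)\ge\tau/\lambda\}
$$

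satisfy $P(\mathcal B)-P(\mathcal E)\ge\alpha/\ell-\theta$.

*Step 2: discarding likely values of $T$.* Let $\mathcal F=\{P(T)\le\tau/(\lambda\theta)\}$. Outside $\mathcal F\cup\mathcal E$ we have $P(T|Z)<\theta P(T)$, which has probability at most $\theta$. Therefore

$$
P(\mathcal B\cap\mathcal F)-P(\mathcal E\cap\mathcal F)\ge\alpha/\ell-2\theta\ge\theta .
$$

The conditional distribution $P'=P(\,\cdot\,|\mathcal F)$ thus satisfies

$$
P'\le P/\theta,\qquad P'(\mathcal B)-P'(\mathcal E)\ge\alpha/\ell-2\theta.\tag{11}
$$

The events $\mathcal B$ and $\mathcal E$ are still defined using $P$. Because $\mathcal F$ depends only on $T$, the distribution $P'$ again describes a Markov chain through $\Theta$.

*Step 3: hashing.* Apply a uniformly random function to $T$ to obtain a pair $(M',U)$, whose components take $N_1=\lfloor\theta^5\lambda\rfloor$ and $N_2=\lceil1/(\theta\tau)\rceil$ values. Note that $N_1N_2\le2\theta^4\lambda/\tau$. Let $\pi$ be the uniform distribution on such pairs. The following three bounds hold on average over the function.

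First, $P'(t)\le\tau/(\lambda\theta^2)$ for all $t$, so Lemma 7 gives

$$
\delta(P'_{M'U},\pi)\le\tfrac12\sqrt{2\theta^2}\le\theta.\tag{12}
$$

Second, for each $y$ at most $1/\tau$ values $t$ have $P(t|y)\ge\tau$. Given $Y$ and $U$, Bob searches this list for a value whose hash matches $U$. He recovers $T$, and hence $M'$, with error probability at most $1-P'(\mathcal B)+\theta$.

Third, for each $z$ the part of $P'(t,z)$ outside $\mathcal E$ has total weight at most $P'(z)$ and individual weights at most $P(z)\tau/(\lambda\theta)$. Apply Lemma 7 to this part, and bound the rest by its weight. This gives

$$
\delta(P'_{M'UZ},\pi\times P'_Z)\le P'(\mathcal E)+\tfrac12\sum_z\sqrt{2\theta^3P(z)P'(z)}\le P'(\mathcal E)+\theta .
$$

*Step 4: shaping.* As in [3], the encoder runs the hash backwards. Given $(M',U)$, it draws $T$ from the conditional distribution under $P'$, or arbitrarily if the pair has probability zero. It then draws $X$ given $T$. We take $P'_Z$ as the reference distribution.

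By (12), making $(M',U)$ uniform adds at most $\theta$ to each of the last two bounds. By (11), the average of $p_{\rm error}+p_{\rm secret}$ over the function, $U$ and $M'$ is then at most $1-\alpha/\ell+6\theta$. Fix a function and a value of $U$ for which the average over $M'$ obeys this bound.

Since $1-\alpha/\ell+8\theta<1$, Markov's inequality shows that a fraction at least $2\theta$ of the messages have $p_{\rm error}+p_{\rm secret}\le1-\alpha/\ell+8\theta$. Keeping only these leaves at least $2\theta N_1\ge\theta^6\lambda$ messages. ∎

## V. Asymptotic Analysis

A general channel, with arbitrary memory, is a sequence $\boldsymbol\Theta=(\Theta_k)_{k\ge1}$ in which $\Theta_k$ describes a block of length $k$. Its secrecy capacity is

$$
R_{\rm prv}(\boldsymbol\Theta)=\lim_{\varepsilon\to0}\liminf_{k\to\infty}\frac1kC^\varepsilon(\Theta_k).
$$

Information-spectrum formulas for this capacity were given by Hayashi [19] and by Bloch and Laneman [20]. Write $\boldsymbol\Theta^{\otimes j}=(\Theta_k^{\otimes j})_{k\ge1}$ for $j$ independent copies used in parallel.

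An input to our channel $\Theta_k$ can be read as $k$ letters from the fixed alphabet $\{0,1\}^{\nu d}$. Theorem 2 with $\alpha=1$ therefore gives, for every $\ell\ge2$, a general classical channel with

$$
R_{\rm prv}(\boldsymbol\Theta^{\otimes(\ell-1)})=0,\qquad R_{\rm prv}(\boldsymbol\Theta^{\otimes\ell})\ge1.
$$

The bounds (3) and (4) hold at all large blocklengths, so the conclusion is the same if $\liminf$ is replaced by $\limsup$.

Theorem 3 gives a condition that rules this out. Suppose that $\boldsymbol\Theta$ has the strong converse property for total error, meaning that

$$
\limsup_{k\to\infty}\frac1kC^\varepsilon(\Theta_k)\le R_{\rm prv}(\boldsymbol\Theta)\qquad\text{for all }\varepsilon<1.
$$

Dividing (5) by $k$ gives $R_{\rm prv}(\boldsymbol\Theta^{\otimes\ell})\le\ell R_{\rm prv}(\boldsymbol\Theta)$, and coding separately on each copy gives the reverse inequality. For general classical channels, the strong converse thus implies additivity over parallel copies.

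None of this conflicts with the memoryless theorem of [2]. For fixed large $k$, the channel $\Theta_k$ has positive secrecy capacity when it is repeated independently many times. A single use can exploit Bob's advantage in only a fraction $\rho$ of the states. Shannon entropies average over the states, whereas a one-shot code with small error must succeed in almost all of them.

## VI. Conclusions

The additivity of classical privacy does not carry over to the one-shot setting. At a small fixed error, the capacity of one use puts no bound on the capacity of two, and the same holds for the smooth-entropy expression (1). What survives is Theorem 3, in which the advantage is divided among the uses along with the message length. Theorem 2 shows that this division cannot be avoided.

Several questions remain. The constants in our construction are large, and it would be useful to have an example with small alphabets. We have not optimized the constant $1/12$ in Theorem 1. Finally, our nearly perfect codes have exponentially small but nonzero error, so we have not determined whether the threshold in Theorem 3 is sharp at $\alpha=1$, where the code for $\ell$ uses must be exactly perfect.

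## Appendix: Two Standard Facts

**Lemma 6 (Rank of Random Vectors).** *If $a\le b$, then $a$ independent uniform vectors in $\mathbb F_q^b$ are linearly dependent with probability less than $1/(q-1)$.*

*Proof.* The $i$th vector lies in the span of its predecessors with probability at most $q^{i-1-b}$. Sum over $i\le a$. ∎

**Lemma 7 (Collision Bound).** *Let $\mu$ be a nonnegative function on a finite set, with total weight $p$. Let $H$ be a random map into a set of size $\Lambda$, let $\mu_H$ be the image of $\mu$, and let $\pi$ be the uniform distribution on that set. Then*

$$
\mathbb E\|\mu_H-p\pi\|_1\le\Big(\Lambda\sum_{\xi,\xi'}\mu(\xi)\mu(\xi')\Pr[H(\xi)=H(\xi')]-p^2\Big)^{1/2}.
$$

*If $H$ is a uniformly random function, the right side is at most $\sqrt{\Lambda\,p\max_\xi\mu(\xi)}$.*

*Proof.* By the Cauchy–Schwarz inequality, $\|\mu_H-p\pi\|_1^2\le\Lambda\|\mu_H\|_2^2-p^2$. Take expectations and apply Jensen's inequality. For a uniformly random function, the pairs $\xi\ne\xi'$ contribute at most $p^2$ to the first term in the bracket, and the pairs $\xi=\xi'$ contribute at most $\Lambda p\max\mu$. ∎
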